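# Invariant Prediction under ReLU Mixing from Two Environments and Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant prediction seeks a classifier that ignores features whose relation to the label changes between environments. Rosenfeld, Ravikumar and Risteski (2021) showed that Invariant Risk Minimization (IRM) can fail at this when observations are a non-linear function of latent features, and asked what the right formulation is. We answer this question for piecewise affine mixing, which includes ReLU networks. We give a supervised objective for which *every near-optimal solution is close to the optimal invariant predictor*, with polynomial dependence on all parameters. It uses two environments regardless of dimension, and the latent features need not be Gaussian. It therefore learns from polynomially many samples on problems where IRM and Empirical Risk Minimization have 99% test error with infinite data. For general latent causal structure, we show under a non-degeneracy condition that supervised training recovers the latent features up to an affine map, again with polynomial bounds. Finally, we prove that every method must pay polynomially for the number of affine pieces and for poor overlap between environments.

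## 1 Introduction

A classifier uses whatever predicts the label in its training data, including correlations that vanish or reverse after deployment. Invariant prediction (Peters et al., 2016) tries to detect these correlations by comparing several training environments. IRM (Arjovsky et al., 2019) brought the idea to deep learning, where the relevant features are latent and must be learned.

Rosenfeld, Ravikumar and Risteski (2021), henceforth RRR, studied this program in a model with $d_c$ invariant and $d_e$ environmental latent features. Under linear mixing, IRM needs more than $d_e$ environments. Under non-linear mixing, its objective has near-optimal solutions that behave like Empirical Risk Minimization (ERM) at test time. RRR ended by asking how non-linear invariant prediction should be formulated.

The linear problem can now be solved with a constant number of environments (Chen et al., 2022; Wang et al., 2022). For deep non-linear mixing, the positive results we know are identifiability theorems, which say that the exact training distributions determine the answer. They leave open the difficulty that RRR exposed, since a learner only ever finds an approximate solution.

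In this work we give an objective whose approximate solutions are correct. It learns the features to be *discarded*. A ReLU featurizer with $d_e$ outputs is trained to predict the environment through a smooth head, and also to predict the label. Its label logit is then subtracted from that of ERM.

This works because a ReLU network has no curvature almost everywhere. If a smooth head on top of it reproduces a curved function, every direction of curvature must pass through the featurizer. The log-odds between two environments typically curves in all $d_e$ environmental directions, so the featurizer has no room for anything else. We show that this argument survives approximation with only polynomial losses. To our knowledge, this gives the first polynomial sample bound for invariant prediction with an unknown deep mixing function.

## 2 Related work

For linear mixing and Gaussian latents, Chen et al. (2022) show that feature matching needs $O(\log d_e)$ environments, give a specialized algorithm that needs $O(1)$, and pose the non-linear case as open. Wang et al. (2022) use the difference between two covariance matrices. In the model of RRR, our diversity assumption reduces to their condition that two variances differ. The finite-sample results of Zhou et al. (2026) and Lee et al. (2026) also concern linear mixing. Gu et al. (2024) allow non-linear predictors, but select among observed covariates.

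For non-linear mixing, Lu et al. (2021), Kong et al. (2022) and Li et al. (2023) prove population identifiability when the number of environments, or of environment–label pairs, grows with the latent dimension. Cao et al. (2026) need only logarithmically many interventions, but observe each unit before and after intervening. Closest to us are Kivva et al. (2022), who show that a piecewise affine image of a Gaussian mixture determines the latents up to an affine map. We owe to them the idea of playing piecewise affine mixing against a smooth latent law. Their argument uses analyticity and exact equality of distributions, and gives no sample bound.

Several of our ingredients have precedents. Hyvärinen and Morioka (2016) learn features by classifying environments, and Buchholz et al. (2023) do so with quadratic heads. Clark et al. (2019) factor out the logit of a hand-designed biased model. Eastwood et al. (2023) use the additivity of logits under conditional independence. Li (1992) finds a linear subspace from the Hessian of a regression function.

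## 3 Model and Informal Results

We use the model of RRR without its Gaussian assumption. A label $y\in\{\pm1\}$ is drawn with fixed prior log-odds $\beta_0$, which we treat as known. Given $y$, in environment $e$ we draw independently

$$z_c\sim p_y\ \text{ on }\mathbb R^{d_c},\qquad z_e\sim q^e_y\ \text{ on }\mathbb R^{d_e},$$

from positive densities. We observe $x=f(z)$, where $z=(z_c,z_e)\in\mathbb R^d$ and $f$ is continuous and injective. The dimension of $x$ is arbitrary. We regard functions and distributions of $x$ as functions and distributions of $z$.

The learner needs both classes from environment 1 and only the positive class from environment 2:

$$P=p_+\otimes q^1_+,\qquad P_-=p_-\otimes q^1_-,\qquad P'=p_+\otimes q^2_+.$$

Define

$$C(z_c)=\log\frac{p_+}{p_-},\qquad S(z_e)=\log\frac{q^1_+}{q^1_-},\qquad R(z_e)=\log\frac{q^2_+}{q^1_+}.$$

The *optimal invariant predictor* is the logit $g^*=C+\beta_0$. We measure overlap by $\chi(W|P)=\int (dW/dP)^2\,dP$, and write $s_{\min}$ for the least singular value. Fix $B,M\ge1$ and $\gamma\in(0,1]$.

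**Assumption 1 (Regularity and overlap).**

- (a) The density of $P$ is $C^2$ with $\|\nabla^2\log P\|\le B$, and it satisfies the Poincaré inequality $\mathrm{Var}_P\,\phi\le B\,\mathbb E_P\|\nabla\phi\|^2$ for Lipschitz $\phi$.
- (b) $R$ has a $B$-Lipschitz Hessian.
- (c) $\chi(P_-|P)\le M$ and $\chi(P|P')\le M$.

**Assumption 2 (Diversity).** $P\big(s_{\min}(\nabla^2R(z_e))<\gamma\big)\le\delta$.

A test distribution $W$ of $x$ is *covered* if $\chi(W|P)\le M$ and $\chi(W|P_-)\le M$. This restricts only where the test inputs lie. Their relation to the label may change arbitrarily.

**Remarks on the model.** Assumption 1(a) holds for smooth strongly log-concave laws, among many others. Assumption 2 is generic. If any $q_+^2$ is reweighted by $e^{-t\|z_e\|^2/2}$ with $t$ uniform on $[0,\tau]$, each eigenvalue of $\nabla^2R$ shifts by $t$. The expected value of $\delta$ is then at most $2d_e\gamma/\tau$.

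In the *Gaussian model* of RRR, $p_y=\mathcal N(y\mu_c,\sigma_c^2I)$ and $q^e_y=\mathcal N(y\mu_e,\sigma_e^2I)$. There $\nabla^2R=(\sigma_1^{-2}-\sigma_2^{-2})I$, so we may take $\delta=0$ whenever $\sigma_1\ne\sigma_2$.

**Definition 1.** A continuous map on $\mathbb R^d$ is *piecewise affine* if it is affine on each cell of a finite partition into convex sets. It has *kink rate* $m\ge1$ if, for all $v$,

$$P(z\text{ and }z+v\text{ lie in different cells})\le m\|v\|.$$

A ReLU network with $L$ hidden layers of width $w$ has kink rate $\sqrt B(w+1)^L$, whatever its weights (Lemma F.2). This is polynomial at fixed depth, even when the total number of cells is exponential in $d$.

**Theorem 3.1 (Informal, invariant prediction).** *If $f$ and a left inverse are ReLU networks of fixed depth, then two environments and polynomially many samples suffice to learn $g^*$ on all covered test distributions at once. Under a margin condition, the depth may be arbitrary.*

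**Theorem 3.2 (Informal, reduction to linear mixing).** *Without any conditional independence, two non-degenerate binary classification tasks determine $z$ up to an affine map from polynomially many samples.*

**Theorem 3.3 (Informal, lower bounds).** *Every method needs $\Omega(m^2)$ samples and $M^{\Omega(1)}$ samples in the worst case. For smooth $f$, the problem can be unsolvable with infinite data.*

## 4 Background on IRM and a New Objective

IRM minimizes the average training risk, plus a penalty that vanishes when one classifier is optimal on the learned features in every environment. The following instance, based on the linear construction of RRR, shows that it can fail even when overlap is good.

**Example 1.** In the Gaussian model, let $\mathbf e_1$ denote a first basis vector and take

$$\beta_0=0,\quad \sigma_c=\sigma_1=1,\quad \sigma_2^2=1+d_e^{-1/2},\quad \mu_c=\mathbf e_1,\quad \mu_e=3\sigma_e^2\mathbf e_1.$$

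The assumptions hold with $B=1$, $\gamma=1/(2\sqrt{d_e})$ and $\delta=0$. In $k$ dimensions,

$$\chi\big(\mathcal N(\mu,I)\,\big|\,\mathcal N(\mu',(1+t)I)\big)=\Big(1+\tfrac{t^2}{1+2t}\Big)^{k/2}e^{\|\mu-\mu'\|^2/(1+2t)}.$$

Hence $M=e^{O(1+\|\mu\|^2)}$ suffices for Assumption 1(c) and covers the unit-variance test environment with mean $\mu$, in every dimension.

**Proposition 4.1.** *In Example 1, suppose the model class contains the Bayes logit. With logistic loss, every population minimizer of ERM, of worst-environment risk, or of IRM with any penalty weight has error above $0.99$ on the test environment $\mu=-3\mathbf e_1$. The error of $g^*$ is below $0.16$.*

*Proof.* Let $a,b$ be the first coordinates of $z_c,z_e$. The Bayes logit is $2a+6b$ in both environments. It uniquely minimizes both risks and has zero penalty, so it is the unique minimizer of each objective. At test time $y(a+3b)\sim\mathcal N(-8,10)$, whereas $ya\sim\mathcal N(1,1)$. ∎

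**The environment bottleneck.** For distributions $A,A'$ and a score $s$, let

$$\mathcal L_{A,A'}(s)=\mathbb E_A\log(1+e^{-s})+\mathbb E_{A'}\log(1+e^{s}).$$

This loss is minimized by $\log(dA/dA')$. Thus the label loss $\mathcal L_y=\mathcal L_{P,P_-}$ is minimized by $C+S$, and the environment loss $\mathcal L_{\rm env}=\mathcal L_{P',P}$ by $R$.

First fit a score $g$ by ordinary ERM on $\mathcal L_y$. Next fit a featurizer $\Psi$ with $d_e$ outputs, and two heads $u,r$, by minimizing

$$\mathcal J_\lambda(\Psi,u,r)=\mathcal L_y(u\circ\Psi)+\lambda\,\mathcal L_{\rm env}(r\circ\Psi).\tag{1}$$

Predict with

$$\hat g=g-u\circ\Psi+\beta_0.\tag{2}$$

We call the triple $(\Psi,u,r)$ *admissible* if:

- $\Psi\circ f$ is $B$-Lipschitz and piecewise affine with kink rate $m$;
- $u$ is $B$-Lipschitz;
- $r$ has a $B$-Lipschitz Hessian.

Its *width* is the output dimension of $\Psi$. The intended solution is $\Psi(x)=z_e$, $u=S$, $r=R$, with value $\mathcal J^*_\lambda=\mathcal L_y(S)+\lambda\mathcal L_{\rm env}(R)$. In the Gaussian model, an affine $u$ and a quadratic $r$ suffice.

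## 5 Two Environments Suffice in the Non-Linear Regime

Write $\langle t\rangle=\min(|t|,1)$. Our main result is the following.

**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold. Let $0<\varepsilon\le1$ and*

$$\zeta=\gamma^{-1}(m^4\varepsilon)^{1/6}+\delta.$$

*There is a universal polynomial $K=K(d,B,M)$ for which the following hold.*

1. *Let $\lambda\ge3/\varepsilon$. Suppose an admissible triple of width $d_e$ has $\mathcal J_\lambda\le\mathcal J_\lambda^*+\varepsilon$, and $\mathcal L_y(g)\le\mathcal L_y(C+S)+\varepsilon$. Then for every covered $W$,*
$$\mathbb E_W\langle\hat g-g^*\rangle\le K\zeta^{1/4}.$$
2. *If $K\zeta<1$, every admissible triple of width less than $d_e$ has $\mathcal L_{\rm env}(r\circ\Psi)>\mathcal L_{\rm env}(R)+\varepsilon$.*

Part 1 applies to every near-optimal solution, so $\varepsilon$ can absorb approximation, estimation and optimization errors. Part 2 shows that $d_e$ need not be known: it is the smallest width at which the environment can be predicted almost optimally. If the bound in part 1 equals $\alpha<1$, then the 0-1 risks of $\hat g$ and $g^*$ differ by at most $\sqrt\alpha+W(|g^*|\le\sqrt\alpha)$, whatever the test labels.

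*Proof sketch.* Let $T=\Psi\circ f$, with Jacobian $J=[J_c\ J_e]$. A large $\lambda$ forces $r\circ T\approx R$. Most segments much shorter than $1/m$ stay inside a cell, so finite differences give

$$J^\top\,\nabla^2r(T)\,J\approx\begin{bmatrix}0&0\\0&\nabla^2R\end{bmatrix}.$$

The right side has rank $d_e$ and $J$ has only $d_e$ rows, so $J_c\approx0$. By the Poincaré inequality, $T$ is nearly a function of $z_e$. Among such functions, $S$ is the unique best label logit. Hence $u\circ\Psi\approx S$, and subtracting it from $g\approx C+S$ leaves $C$. Appendix B gives the full proof. ∎

**Corollary 5.2 (Sample complexity).** *Suppose Assumptions 1 and 2 hold. Fix a class of scores $g$ containing $C+S$, and a class of admissible triples of width $d_e$ containing the intended solution. Suppose the classes $\{g\}$, $\{u\circ\Psi\}$ and $\{r\circ\Psi\}$ have pseudo-dimension at most $V$, and an envelope of $L^2$ norm at most $B$ under each of $P,P_-,P'$. For every $\alpha\in(0,1)$ there are*

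$$\lambda,\ n\le\mathrm{poly}(d,B,M,V,m,1/\gamma,1/\alpha)$$

*with the following property. Given $n$ samples from each of $P,P_-,P'$, with probability at least $0.99$ the empirical minimizers satisfy*

$$\sup_{W\ \mathrm{covered}}\mathbb E_W\langle\hat g-g^*\rangle\le\alpha+K\delta^{1/4}.$$

Consider the Gaussian model when $f$ and a left inverse are ReLU networks of fixed depth, with polynomial size, Lipschitz constant and value at the origin. Train networks subject to such bounds, with affine and quadratic heads whose coefficients are polynomially bounded. Then $m$ and the envelope are polynomial, and so is $V$ by Fact F.4.

In Example 1, polynomially many samples therefore give error below $0.17$ on the environment where ERM and IRM have error above $0.99$. More generally, once $n$ exceeds a fixed polynomial, this guarantee holds for all test means of norm up to a constant multiple of $\sqrt{\log n}$. Appendix E treats arbitrary depth and interventions on $z_c$.

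## 6 Reducing the Non-Linear Regime to the Linear One

The subtraction in (2) relies on the independence of $z_c$ and $z_e$ given $y$. We now drop all such structure. Let $P,P_1,P_2$ be any positive latent densities on $\mathbb R^d$, observed through the same $f$. They may be three environments, or three class-conditional laws from two environments. Put $F_j=\log(dP_j/dP)$.

**Definition 2.** The pair $(F_1,F_2)$ is *$\gamma$-rigid at $z$* if $s_{\min}(\nabla^2F_1(z))\ge\gamma$ and every $d\times d$ matrix $Q$ satisfies

$$\sum_{j=1}^2\Big(\|Q^\top\nabla F_j-\nabla F_j\|+\|Q^\top\nabla^2F_j\,Q-\nabla^2F_j\|\Big)\ge\gamma\,\big\langle\|Q-I\|\big\rangle,\tag{3}$$

with derivatives evaluated at $z$.

In words, no linear map other than the identity preserves the first two derivatives of both functions. Almost every triple of Gaussians is rigid at every point, with $1/\gamma$ polynomial in $d$, $\|z\|$ and natural condition numbers (Lemma C.1). For these triples, the quantity $\delta$ below can be made exponentially small at polynomial cost in $1/\gamma$.

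**Theorem 6.1.** *Suppose $P$ satisfies Assumption 1(a), $\chi(P|P_j)\le M$ for $j=1,2$, and $(F_1,F_2)$ is $\gamma$-rigid outside a set of $P$-measure $\delta$. Let $\Psi\circ f:\mathbb R^d\to\mathbb R^d$ be $B$-Lipschitz and piecewise affine with kink rate $m$. Suppose the Hessians of $F_1,F_2$ and of two heads $r_1,r_2$ are $B$-Lipschitz and bounded by $B$, and that*

$$\mathcal L_{P_j,P}(r_j\circ\Psi)\le\mathcal L_{P_j,P}(F_j)+\varepsilon\qquad(j=1,2).$$

*Then there are a vector $c$ and a matrix $G$, with $\|G\|\le B$ and $\|G^{-1}\|\le2B^2/\gamma$, such that*

$$\mathbb E_P\|\Psi(x)-Gz-c\|^2\le\mathrm{poly}(d,B,M,1/\gamma)\,(m^4\xi)^{1/6},\qquad \xi=(m^4\varepsilon)^{1/6}+\delta.$$

As in Corollary 5.2, ordinary ERM over suitable classes reaches the required $\varepsilon$ with polynomially many samples. By Cauchy–Schwarz, the approximation transfers to every environment $W$ with $\chi(W|P)\le M$. Any algorithm for affine mixing that tolerates inverse-polynomial perturbations of its inputs can then be run on $\Psi(x)$. Unlike the theorem of Kivva et al. (2022), this result uses labels. In exchange it is quantitative, and needs neither analytic densities nor a generative model.

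*Proof sketch.* The derivative identities hold at two nearby points, so rigidity forces the two Jacobians to agree up to the distance $\rho$ between them. The Jacobians are exactly equal unless the points lie in different cells, which has probability at most $m\rho$. The mean squared difference quotient of $J$ is therefore about $m\rho$, which is small. Two applications of the Poincaré inequality finish the proof. See Appendix C. ∎

## 7 Limits on Every Method

The dependence on $m$ and $M$ cannot be removed. In each part below, a learner receives $n\ge2$ labeled samples in total from one of two instances of the Gaussian model. It knows both candidates. All mixing functions are bi-Lipschitz with absolute constants.

**Theorem 7.1.**

1. *There is an absolute constant $c>0$ with the following property. Take the latent laws of Example 1 with $d_c,d_e\ge2$. For every large $m$ there are two mixing functions of kink rate $m$ such that, if $n\le cm^2$, every learner has $\mathbb E\,\mathbb E_P\langle\hat g-g^*\rangle\ge c$ for one of them. For two smooth mixing functions, the same holds for every $n$.*
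2. *There are two instances with $B,m,M=O(1)$, $\gamma=\Omega(1)$ and $\delta=0$, each with a test mean of norm $O(\sqrt{\log n})$, such that every learner has expected test error at least $0.49$ on one of them.*
3. *The same error is unavoidable when the two training means are at distance $O(\sqrt{\log n})$. This holds even though $B,m=O(1)$, $\gamma=\Omega(1)$, $\delta=0$, and the test environment is covered with an absolute constant.*

*In parts 2 and 3, $g^*$ has error below $0.16$.*

In parts 2 and 3, all overlap conditions of Section 3 hold with $M=n^{O(1)}$, so $M^{\Omega(1)}$ samples are necessary. Together with Corollary 5.2, part 2 shows that the worst-case radius of generalization is $\Theta(\sqrt{\log n})$.

This also clarifies the non-linear counterexample of RRR, whose test mean lies at distance of order $\sqrt{d_e}$. At that distance every method needs exponentially many samples in the worst case. Within the attainable radius, IRM and ERM still fail, and objective (1) succeeds.

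## 8 Conclusion

For piecewise affine mixing, invariant prediction is possible from two environments with a supervised objective that is stable under approximation. The sample complexity is polynomial in the kink rate and the overlap constant, and both dependences are necessary. Our exponents are large and are unlikely to be sharp. The guarantees are statistical: as with ERM for neural networks, we do not claim that the objective can be minimized in polynomial time. Efficient optimization and noisy observations remain open.

## A Notation for the Appendix

Matrix norms are operator norms unless marked $\|\cdot\|_F$. The symbol $\lesssim$ hides a universal polynomial in $d,B,M$. In Appendix C only, it also hides a polynomial in $1/\gamma$.

We write $T=\Psi\circ f$, and $J$ for its Jacobian. Boundaries of convex sets are null, so almost every point is interior to a cell, and there $\|J\|\le B$.

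We use repeatedly that $\langle\cdot\rangle$ is subadditive, that $\langle at\rangle\le a\langle t\rangle$ for $a\ge1$, and the Cauchy–Schwarz bound

$$\mathbb E_W|\phi|\le\big(\chi(W|P)\,\mathbb E_P\phi^2\big)^{1/2}.\tag{4}$$

## B Results from Section 5

### B.1 Proof of Theorem 5.1

The first helper lemma passes from function values to derivatives.

**Lemma B.1.** *Let $P$ satisfy Assumption 1(a). Let $T$ be $B$-Lipschitz and piecewise affine with kink rate $m$, and let $r$ and $F$ have $B$-Lipschitz Hessians. Define*

$$\theta=\|J^\top\nabla r(T)-\nabla F\|+\|J^\top\nabla^2r(T)\,J-\nabla^2F\|.$$

*If $\mathbb E_P\langle r\circ T-F\rangle\le\eta$ with $\eta>0$, then $\mathbb E_P\langle\theta\rangle\lesssim(m^2\eta)^{1/3}$.*

*Proof.* We may assume $m^2\eta\le1$. Put $h=(\eta/m)^{1/3}\le1$ and $\phi=r\circ T-F$. For a unit vector $v$, let

$$\theta_v=|v^\top(J^\top\nabla r(T)-\nabla F)|+|v^\top(J^\top\nabla^2r(T)J-\nabla^2F)v|.$$

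Suppose $z$ is interior to a cell that also contains $z+2hv$. By convexity, $T(z+tv)=T(z)+tJv$ for $t\in[0,2h]$. On this interval, $\psi(t)=\phi(z+tv)$ has a $2B^4$-Lipschitz second derivative, and $\theta_v(z)=|\psi'(0)|+|\psi''(0)|$. Taylor's theorem gives

$$h^2\psi''(0)=\psi(2h)-2\psi(h)+\psi(0)+O(B^4h^3),$$

$$2h\,\psi'(0)=-\psi(2h)+4\psi(h)-3\psi(0)+O(B^4h^3).$$

Consequently, for almost every $z$,

$$\langle\theta_v(z)\rangle\lesssim h+\sum_{i=0}^2\big\langle h^{-2}\phi(z+ihv)\big\rangle+\mathbf 1\{z,\,z+2hv\text{ in different cells}\}.$$

Apply Lemma F.2(b) to the $[0,1]$-valued function $\langle h^{-2}\phi\rangle$. Each term of the sum has expectation at most $\eta/h^2+2\sqrt B\,h$. The indicator has expectation at most $2mh$. Therefore

$$\mathbb E_P\langle\theta_v\rangle\lesssim\eta/h^2+mh=2(m^2\eta)^{1/3}.$$

Let $v$ range over the vectors $\mathbf e_i$ and $(\mathbf e_i+\mathbf e_j)/\sqrt2$ with $i<j$. Polarization gives $\theta\lesssim\sum_v\theta_v$, and the claim follows. ∎

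The second helper lemma shows that a bottleneck which predicts the environment nearly ignores $z_c$.

**Lemma B.2.** *Under Assumptions 1 and 2, suppose an admissible triple of width $k\le d_e$ has $\mathcal L_{\rm env}(r\circ\Psi)\le\mathcal L_{\rm env}(R)+\varepsilon$. Let $\bar T(z_e)=\int T(z_c,z_e)\,p_+(z_c)\,dz_c$. Then $\mathbb E_P\|T-\bar T\|^2\lesssim\zeta$. If $k<d_e$, then $1\lesssim\zeta$.*

*Proof.* Lemma F.1 with $W=P$ gives

$$\mathbb E_P\langle r\circ T-R\rangle\le\eta:=\sqrt{6\varepsilon(1+M)}.$$

Lemma B.1 with $F(z)=R(z_e)$ then gives $\mathbb E_P\langle\theta\rangle\lesssim(m^4\varepsilon)^{1/6}$. Let

$$\mathcal G=\{\theta\le\gamma/2,\ s_{\min}(\nabla^2R)\ge\gamma\}.$$

By Markov's inequality, $P(\mathcal G^c)\le2\gamma^{-1}\mathbb E_P\langle\theta\rangle+\delta\lesssim\zeta$.

Fix $z\in\mathcal G$. Write $J=[J_c\ J_e]$, $A=\nabla^2r(T(z))$ and $N=J_e^\top AJ_e$. Comparing blocks in the definition of $\theta$,

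$$\|N-\nabla^2R\|\le\theta,\qquad\|J_e^\top AJ_c\|\le\theta.$$

So $N$ is an invertible $d_e\times d_e$ matrix with $\|N^{-1}\|\le2/\gamma$. Its rank is at most $k$. If $k<d_e$, it follows that $\mathcal G$ is empty, and so $1\lesssim\zeta$.

If $k=d_e$, then $J_e$ is square and invertible, and $J_e^\top A=NJ_e^{-1}$. Hence on $\mathcal G$,

$$J_c=J_eN^{-1}(J_e^\top AJ_c),\qquad\|J_c\|\le2B\langle\theta\rangle/\gamma.$$

Off $\mathcal G$ we use $\|J_c\|\le B$. In either case,

$$\mathbb E_P\|J_c\|_F^2\le dB\,\mathbb E_P\|J_c\|\lesssim\zeta.$$

The marginal $p_+$ inherits the Poincaré inequality from $P$. Apply it to each coordinate of $T(\cdot,z_e)$ and integrate over $z_e$. Since $P$ is a product measure, $\mathbb E_P\|T-\bar T\|^2\le B\,\mathbb E_P\|J_c\|_F^2\lesssim\zeta$. ∎

*Proof of Theorem 5.1.* Part 2 is the last claim of Lemma B.2. For part 1 we may assume $\zeta\le1$. Note that $\varepsilon\le\zeta$.

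Since $R$ minimizes $\mathcal L_{\rm env}$, the hypothesis on $\mathcal J_\lambda$ gives

$$\mathcal L_y(u\circ T)\le\mathcal L_y(S)+\varepsilon.\tag{5}$$

Since $S$ minimizes $\mathcal L_y$ among functions of $z_e$, we have $\mathcal L_y(S)\le\mathcal L_y(0)=2\log2$. As $\mathcal L_y\ge0$, the same hypothesis gives

$$\mathcal L_{\rm env}(r\circ T)-\mathcal L_{\rm env}(R)\le\frac{2\log2+\varepsilon}{\lambda}\le\varepsilon.$$

Lemma B.2 therefore applies. By (4) and the Lipschitz bound on $u$,

$$\mathbb E\,|u\circ T-u\circ\bar T|\lesssim\zeta^{1/2}\quad\text{under each of }P,\ P_-,\ W.\tag{6}$$

The logistic loss is 1-Lipschitz in the score, so (5) and (6) yield

$$\mathcal L_y(u\circ\bar T)-\mathcal L_y(S)\lesssim\zeta^{1/2}.$$

Both scores here depend only on $z_e$. We may thus apply Lemma F.1 to $q_+^1$, $q_-^1$ and the $z_e$-marginal of $W$. Taking marginals does not increase $\chi$, by Jensen's inequality, so

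$$\mathbb E_W\langle u\circ\bar T-S\rangle\lesssim\zeta^{1/4}.$$

Applied to $P$ and $P_-$, the same lemma gives $\mathbb E_W\langle g-C-S\rangle\lesssim\varepsilon^{1/2}$. Finally,

$$\hat g-g^*=(g-C-S)-(u\circ T-u\circ\bar T)-(u\circ\bar T-S),$$

and we have bounded all three terms. ∎

### B.2 Proof of Corollary 5.2

Take $K\ge1$, and set $\varepsilon=m^{-4}\gamma^6(\alpha/K)^{24}$ and $\lambda=3/\varepsilon$. Then $K\zeta^{1/4}\le\alpha+K\delta^{1/4}$.

The maps $s\mapsto\log(1+e^{\pm s})$ are monotone, so they do not increase pseudo-dimension. They increase an envelope by at most $\log2$. By Fact F.3 and Markov's inequality, with probability $0.99$ every empirical loss is uniformly within $O(B\sqrt{V/n})$ of its expectation. For a suitable $n=O(B^2V\varepsilon^{-4})$, this deviation is at most $\varepsilon^2/8$.

Comparing the empirical minimizer with the intended solution gives

$$\mathcal J_\lambda\le\mathcal J^*_\lambda+2(1+\lambda)\varepsilon^2/8\le\mathcal J_\lambda^*+\varepsilon.$$

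Likewise $\mathcal L_y(g)\le\mathcal L_y(C+S)+\varepsilon$. Now apply Theorem 5.1. ∎

## C Results from Section 6

### C.1 Proof of Theorem 6.1

Let $\theta_j$ be the function in Lemma B.1 for the pair $(r_j,F_j)$, and put

$$b(z)=\langle\theta_1(z)\rangle+\langle\theta_2(z)\rangle+\mathbf 1\{(F_1,F_2)\text{ is not }\gamma\text{-rigid at }z\}\le3.$$

Lemmas F.1 and B.1 give $\mathbb E_Pb\lesssim\xi$. Call $z$ *good* if $b(z)\le\gamma/2$. Set

$$\rho=(\xi^{1/2}/m)^{1/3},\qquad\omega=m\rho=\xi^{1/2}/\rho^2=(m^4\xi)^{1/6}.$$

We may assume that $Bd\rho^2\le1$ and that good points have probability at least $1/2$. Otherwise $1\lesssim\omega$, and the theorem holds with $G=I$ by the Poincaré inequality.

**Step 1: nearby Jacobians agree.** We claim that for points $z,z'$ interior to cells,

$$\|J(z')-J(z)\|\lesssim b(z)+b(z')+\|z-z'\|\,\mathbf 1\{z,z'\text{ in different cells}\}.\tag{7}$$

If the points share a cell, the left side is zero. If either point is not good, the claim follows from $\|J\|\le B$. So assume both are good, and write $J,J'$ for their Jacobians.

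Since $s_{\min}(J^\top\nabla^2r_1(T(z))J)\ge\gamma/2$, we have

$$\|J^{-1}\|\le2B^2/\gamma.\tag{8}$$

Let $Q=J^{-1}J'$, so that $\|Q\|\lesssim1$. Consider the five matrices

$$Q^\top\nabla^2F_j(z)Q,\quad J'^\top\nabla^2r_j(T(z))J',\quad J'^\top\nabla^2r_j(T(z'))J',\quad\nabla^2F_j(z'),\quad\nabla^2F_j(z).$$

Their consecutive differences have norms at most $\|Q\|^2\theta_j(z)$, $B^4\|z-z'\|$, $\theta_j(z')$ and $B\|z-z'\|$. The gradients obey an analogous chain from $Q^\top\nabla F_j(z)$ to $\nabla F_j(z)$, because the Hessians are bounded. Rigidity at $z$ now gives

$$\big\langle\|Q-I\|\big\rangle\lesssim b(z)+b(z')+\|z-z'\|.$$

Since $\|J'-J\|\le\min(B\|Q-I\|,2B)$, this proves (7).

**Step 2: the Jacobian is nearly constant.** Let $U$ be uniform on $[0,\rho]^d$ and put $J_\rho(z)=\mathbb E_UJ(z+U)$. This function is Lipschitz. If $U^i$ denotes $U$ with its $i$th coordinate set to zero, then almost everywhere

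$$\partial_iJ_\rho(z)=\rho^{-1}\,\mathbb E_U\big[J(z+U^i+\rho\mathbf e_i)-J(z+U^i)\big].$$

Every shift $v$ occurring here has $\|v\|\le\rho\sqrt d$. By Lemma F.2(a) and (4),

$$\mathbb E_P\,b(z+v)^2\le(e\,\mathbb E_Pb^4)^{1/2}\lesssim\xi^{1/2}.$$

By Lemma F.2(b), the points $z+v$ and $z+v+\rho\mathbf e_i$ lie in different cells with probability at most $m\rho+\sqrt{Bd}\,\rho$. Jensen's inequality and (7) give

$$\mathbb E_P\|\partial_iJ_\rho\|^2\lesssim\xi^{1/2}/\rho^2+m\rho=2\omega.$$

Applying the Poincaré inequality entrywise, $\mathbb E_P\|J_\rho-\bar J\|^2\lesssim\omega$, where $\bar J=\mathbb E_PJ_\rho$. The kink rate also gives $\mathbb E_P\|J-J_\rho\|^2\le4B^2m\rho\sqrt d$. Hence $\mathbb E_P\|J-\bar J\|^2\lesssim\omega$.

**Step 3: the featurizer is nearly affine.** Good points have probability at least $1/2$, so some good $z_0$ satisfies $\|J(z_0)-\bar J\|^2\lesssim\omega$. Take $G=J(z_0)$. It has the stated norm bounds by (8), and $\mathbb E_P\|J-G\|^2\lesssim\omega$. The Poincaré inequality applied to $T(z)-Gz$ completes the proof, with $c=\mathbb E_P[T(z)-Gz]$. ∎

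### C.2 Gaussians are generically rigid

For Gaussian $P,P_1,P_2$ we have $\nabla F_j(z)=H_jz+b_j$ with $H_j$ symmetric. When $H_1$ is invertible, put $A=H_1^{-1}H_2$ and $\ell=b_2-A^\top b_1$.

**Lemma C.1.** *Suppose $A=Y\Lambda Y^{-1}$ over $\mathbb C$ with $\Lambda$ diagonal, and let $\tau\in(0,1]$. Suppose that $s_{\min}(H_1)$, the pairwise distances between diagonal entries of $\Lambda$, and the moduli of the entries of $Y^\top\ell$ are at least $\tau$. Suppose also that $Y,Y^{-1},H_j,b_j$ have norm at most $1/\tau$. Then $(F_1,F_2)$ is $\gamma$-rigid at $z$, with $1/\gamma=\mathrm{poly}(d,1/\tau,1+\|z\|)$.*

*Proof.* Let $s$ be the left side of (3), and let $O(\cdot)$ hide polynomials of the stated form. We may assume $s\le\tau/2$. Then $s_{\min}(Q^\top H_1Q)\ge\tau/2$, so $Q$ is invertible and

$$Q^{-1}AQ=(Q^\top H_1Q)^{-1}(Q^\top H_2Q)=A+\Delta,\qquad\|\Delta\|=O(s).$$

Since $\ell=\nabla F_2-A^\top\nabla F_1$ at every point,

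$$Q^\top\ell=Q^\top\nabla F_2-(A+\Delta)^\top Q^\top\nabla F_1=\ell+O(s).$$

Put $X=Y^{-1}(Q-I)Y$. The identity $\Lambda X-X\Lambda=Y^{-1}Q\Delta Y$ shows that the off-diagonal entries of $X$ are $O(s\|Q\|)$. The identity $X^\top Y^\top\ell=Y^\top(Q-I)^\top\ell=O(s)$ then shows that its diagonal entries are $O(s(1+\|Q\|))$.

Thus $\|Q-I\|\le K's(2+\|Q-I\|)$ for a polynomial $K'$. Either $s\ge1/(2K')$ or $\|Q-I\|\le4K's$, and (3) follows in both cases. ∎

Some $\tau>0$ works whenever $H_1$ is invertible, $A$ has distinct eigenvalues, and $\ell,A^\top\ell,\dots,(A^\top)^{d-1}\ell$ are independent. Each condition asks that a rational function of the Gaussian parameters be nonzero. Diagonal examples satisfy all three, so they hold for almost every triple.

## D Results from Section 7

Throughout, $\beta_0=0$, $\sigma_c=\sigma_1=1$ and $\mu_c=\mathbf e_1$. In each part, the first instance has the identity as its mixing function.

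*Proof of Theorem 7.1(1).* Let $(a,a')$ and $(b,b')$ be the first two coordinates of $z_c$ and $z_e$. All maps below fix the other coordinates. Every class-conditional density in Example 1 depends on these four coordinates only through

$$a^2+a'^2,\qquad b^2+b'^2,\qquad a+3b.$$

In the coordinates $(a,a',b,b')$, the vector field

$$(3a'b',\ -3ab',\ -a'b',\ a'b)$$

has zero divergence and preserves all three quantities. Multiply it by a smooth, compactly supported function of $a^2+a'^2+b^2+b'^2$ that equals 1 near the value 2. Both properties are retained.

The flow $\Theta$ of this field at a small fixed time preserves every training distribution and satisfies $\|D\Theta-I\|\le1/4$. It changes $a$ near the point $(0,1,0,1)$. The mixing functions $\mathrm{id}$ and $\Theta$ thus generate identical data. Their invariant predictors, $2x_a$ and $2(\Theta^{-1}x)_a$, differ on an open set. This proves the smooth case.

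Now let $\Theta_N$ be the affine interpolant of $\Theta$ on the standard (Freudenthal) triangulation of $\mathbb R^4$ with mesh $1/N$. It is the identity outside a fixed cube. By Taylor's theorem, uniformly on all simplices,

$$\Theta_N-\Theta=O(N^{-2}),\qquad D\Theta_N-D\Theta=O(N^{-1}).$$

For large $N$, the map $\Theta_N-\mathrm{id}$ is $\frac12$-Lipschitz, so $\Theta_N$ is a bi-Lipschitz bijection. Its cells are cut out by $O(N)$ hyperplanes. By Lemma F.2(c), we can choose $N$ proportional to $m$ so that it has kink rate $m$.

Let $p$ be any class-conditional training density. Its image under $\Theta_N$ has density $p(z)/\det D\Theta_N(z)$ at the point $\Theta_N(z)$. We know that $p(z)=p(\Theta(z))$ and $\det D\Theta=1$. The ratio of the image density to $p$ is therefore $1+O(1/N)$ uniformly.

Each sample thus contributes $O(N^{-2})$ to the Kullback–Leibler divergence between the instances. By Pinsker's inequality, if $n\le cm^2$ with $c$ small, the two samples can be coupled to coincide with probability $1/2$.

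For any fixed $\hat g$ and large $N$, the errors in the two instances sum to at least

$$\tfrac12\,\mathbb E_P\big\langle2x_a-2(\Theta_N^{-1}x)_a\big\rangle,$$

where the expectation is in the first instance. This converges to a positive limit, uniformly over $\sigma_2^2\in[1,2]$ and the dimensions. The coupling gives the claim. ∎

*Proof of Theorem 7.1(2).* Take $d_c=d_e=1$, with coordinates $(a,w)$. Let $\mu_1=\mu_2=0$ and $\sigma_2^2=2$, and put $\rho=2\sqrt{\log(400n)}$. The second mixing function is

$$(a,w)\mapsto\big(a+2\,\mathrm{sign}(w)\min\{(|w|-\rho)_+,1\},\ w\big).$$

A training point has $|w|>\rho$ with probability at most $2e^{-\rho^2/4}=1/(200n)$. The two samples can therefore be coupled to coincide with probability $0.995$.

Give the test environment unit variance, with mean $\rho+5$ in the first instance and $-(\rho+5)$ in the second. In the second instance, a point of class $-y$ has $yw\ge\rho+1$ with probability above $0.999$, and the map then adds $2y$ to $a$. So class $-y$ of the second instance is within total variation $0.001$ of class $y$ of the first.

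The two errors of any fixed classifier thus sum to at least $0.999$. The learner's two expected errors sum to at least $0.99$. ∎

*Proof of Theorem 7.1(3).* Take $z_c=a$ and $z_e=(b,w)$. Let $\sigma_2=2$, $\mu_1=(1,0)$ and $\mu_2=(2,c_0\rho)$, where $\rho$ is as above and $c_0$ is a large absolute constant. Let $\mathrm{cl}_w$ clip a number to the interval $[-(|w|-\rho)_+,(|w|-\rho)_+]$. The second mixing function is

$$(a,b,w)\mapsto\big(b-\tfrac12\mathrm{cl}_w(b),\ a+\mathrm{cl}_w(a),\ w\big).$$

It has $O(1)$ cells. It is bi-Lipschitz because it is Lipschitz, fixes $w$, and has first two outputs increasing in $b$ and $a$ respectively, with slopes in $[\frac12,2]$.

By Gaussian tail bounds, outside an event of probability $1/(200n)$ per sample, this map equals $(b,a,w)$ in environment 1 and $(b/2,2a,w)$ in environment 2. Each of these linear maps preserves both class-conditional laws of its environment. The two samples can again be coupled to coincide with probability $0.995$.

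Give the test environment mean $(-1,0)$ and unit variance. There the map equals $(b,a,w)$ with probability at least $0.995$, and this swap exchanges the laws of the two classes. The learner's two expected errors again sum to at least $0.99$. ∎

## E Extensions

### E.1 Networks of arbitrary depth

The worst-case kink rate grows exponentially with depth, but the learner can control it using the data. For a ReLU featurizer with preactivations $a_1,\dots,a_N$, let

$$\pi_t(\Psi)=P\big(\min_i|a_i|\le t\big).$$

A bound $\pi_t\le m_0t$ with polynomial $m_0$ is natural at any depth. For a fixed input law, perturbing the biases independently and uniformly in $[-\tau,\tau]$ gives $\mathbb E\pi_t\le Nt/\tau$; compare Hanin and Rolnick (2019).

**Corollary E.1.** *In Corollary 5.2, replace the kink-rate requirement by the following conditions:*

- *$f$ is piecewise affine with kink rate $m_0$;*
- *the featurizers share a ReLU architecture, and their preactivations are $B$-Lipschitz in $z$;*
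- *the intended featurizer has $\pi_t\le m_0t$ for all $t$.*

*Constrain the empirical value of $\pi_t$ to be at most $2m_0t$, at one suitable $t$. Then the conclusion holds with $m=4Bm_0$, probability $0.98$, and $n$ polynomial also in the network size.*

*Proof.* Theorem 5.1 uses the kink rate only in Lemma B.1, for shifts of length $2h$, where $h=(\sqrt{6\varepsilon(1+M)}/m)^{1/3}$. Take $t=2Bh$. By Facts F.3 and F.4, polynomially many samples estimate $\pi_t$ uniformly to within $m_0t$, with probability $0.99$. Then the intended solution is feasible, and every feasible $\Psi$ has $\pi_t\le3m_0t$.

Define the cells of $T$ by fixing a cell of $f$ and an activation pattern of $\Psi$. A shift of length $2h$ can change the pattern only if some $|a_i|\le t$. It therefore changes the cell with probability at most $2hm_0+3m_0t\le2hm$, as required. ∎

### E.2 Interventions on the invariant features

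Suppose the law of $z_c$ also varies, while $y$ has logit $g^*(z_c)$ given $z_c$ in every environment. Keep the independence of $z_c$ and $z_e$ given $y$. Let $P^e_y$ be the class-conditional laws, let $\beta_e$ be the prior log-odds in environment $e$, and put $\mathcal L^e=\mathcal L_{P^e_+,P^e_-}$. The minimizer of $\mathcal L^e$ is

$$L_e=g^*-\beta_e+\log(q_+^e/q_-^e).$$

Redefine $R=L_2-L_1$, which depends only on $z_e$. Minimize

$$\mathcal L^1(u\circ\Psi)+\lambda\big(\mathcal L^1(g)+\mathcal L^2(g+r\circ\Psi)\big),$$

and predict with $g-u\circ\Psi+\beta_1$. The intended solution now includes $g=L_1$.

**Corollary E.2.** *Theorem 5.1(1) holds for this objective, with $P=P^1_+$ and $P_-=P^1_-$, if the condition $\chi(P|P')\le M$ is replaced by $\chi(P|P_y^e)\le M$ for all $e,y$.*

*Proof.* As before, near-optimality gives (5) and bounds the excess of each penalized loss by $\varepsilon$. Lemma F.1 gives $\mathbb E_P\langle g-L_1\rangle\lesssim\sqrt\varepsilon$ and $\mathbb E_P\langle g+r\circ T-L_2\rangle\lesssim\sqrt\varepsilon$. Hence $\mathbb E_P\langle r\circ T-R\rangle\lesssim\sqrt\varepsilon$. This replaces the first step of Lemma B.2, and the rest of the proof is unchanged. ∎

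## F Technical Lemmas

**Lemma F.1.** *Let $A,A'$ have positive densities $p,q$, and let $s^*=\log(p/q)$. If $\mathcal L_{A,A'}(s)\le\mathcal L_{A,A'}(s^*)+\varepsilon$, then every $W$ satisfies*

$$\mathbb E_W\langle s-s^*\rangle\le\sqrt{6\varepsilon\,\big(\chi(W|A)+\chi(W|A')\big)}.$$

*Proof.* At a fixed point, the convex function $\varphi(t)=p\log(1+e^{-t})+q\log(1+e^t)$ is minimized at $s^*$, where $\varphi''(s^*)=\kappa:=pq/(p+q)$. Since $|(\log\varphi'')'|\le1$, we have $\varphi''\ge\kappa/e$ within distance 1 of $s^*$. By convexity,

$$\varphi(t)-\varphi(s^*)\ge\kappa\langle t-s^*\rangle^2/6\quad\text{for all }t.$$

Integrating gives $\int\kappa\langle s-s^*\rangle^2\le6\varepsilon$. Conclude by Cauchy–Schwarz, using $1/\kappa=1/p+1/q$. ∎

**Lemma F.2.** *Suppose $\|\nabla^2\log P\|\le B$, and let $P_v$ be the law of $z+v$ for $z\sim P$.*

- *(a) $\chi(P_v|P)\le e^{B\|v\|^2}$.*
- *(b) If $0\le\phi\le1$, then $|\mathbb E_{P_v}\phi-\mathbb E_P\phi|\le\sqrt B\|v\|$.*
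- *(c) If every line meets at most $k$ cells of a piecewise affine map, then the map has kink rate $\sqrt B\,k$. For a ReLU network with $L$ hidden layers of width $w$, one may take $k=(w+1)^L$.*

*Proof.* (a) Bounding the second difference of $\log P$ gives $P(z-v)^2/P(z)\le e^{B\|v\|^2}P(z-2v)$. Integrate over $z$.

(b) For a unit vector $v_0$, part (a) gives $\|P_{tv_0}-P\|_{L^1}\le(e^{Bt^2}-1)^{1/2}$. Divide by $t$ and apply Fatou's lemma to obtain $\int|\partial_{v_0}P|\le\sqrt B$. Integrating along the shift gives $\|P_v-P\|_{L^1}\le\sqrt B\|v\|$.

(c) Let $v_0=v/\|v\|$. On a line parallel to $v$, the points $z$ for which $z$ and $z+v$ lie in different cells have total length at most $k\|v\|$. On almost every such line, $P$ is integrable and so has infimum zero. Its supremum on the line is therefore at most the integral of $|\partial_{v_0}P|$ along it. Integrating over lines proves the first claim.

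For a network, take as cells the sets with a fixed activation pattern, which are convex. On an interval where the earlier layers have a fixed pattern, each neuron of the next layer switches at most once. Each layer thus multiplies the number of intervals by at most $w+1$. ∎

We also use two published results.

**Fact F.3** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). *For a pointwise measurable class with pseudo-dimension $V\ge1$ and envelope $F$, the expected uniform deviation of $n$-sample averages from their means is $O(\|F\|_{L^2}\sqrt{V/n})$.* We assume this measurability for all classes in the paper.

**Fact F.4** (Goldberg and Jerrum, 1995). *A class of sets with $k$ real parameters, whose membership test uses at most $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$.*
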